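\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\tr}{tr}

\title[SONC certificates versus SOS levels]{Sextic SONC Certificates Outperform
Polynomially Many Levels of the SOS Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The B-SOS+SONC hierarchy of Dressler and Wang adds a sum of nonnegative circuit
polynomials to the bounded degree SOS certificate. We ask how many levels of a pure
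SOS hierarchy are needed to make up for this summand, even approximately. For every
small $\eps>0$, we construct explicit sextic forms in $n$ variables with values in
$[0,1]$ on a convex body defined by one SOS-convex inequality. The first B-SOS+SONC
relaxation is exact for them, while the B-SOS and Lasserre bounds stay below
$-n^{\delta}$, with $\delta=\delta(\eps)>0$, up to order $n^{1/6-\eps}$.

On the Euclidean ball, we obtain a polynomial gap at every fixed order. Degree six is
minimal there: for quartics, the SONC summand improves on Lasserre's hierarchy by a
factor of at most $19/3$ in any dimension. Our method also gives the threshold
exponent for the order at which Lasserre's hierarchy solves a direct sum of many
copies of a nonnegative form.
\end{abstract}

\maketitle

\section{Introduction}

Let $f\in\R[x]$ be a polynomial in $n$ variables and let $K\subseteq\R^n$ be a compact
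basic semialgebraic set. Since computing
\[
f_K^\star=\min\{f(x):x\in K\}
\]
is NP-hard, one usually settles for lower bounds that come with a certificate of
nonnegativity. \emph{Lasserre's hierarchy} \cite{Las01} uses \emph{sums of squares
(SOS)} of degree $2r$. Its bounds $\rho_r$ require semidefinite matrices of size
$\binom{n+r}{r}$. The \emph{bounded degree SOS (B-SOS) hierarchy} \cite{Las13,LTY17}
fixes the SOS degree $2k$ and instead allows products of up to $d$ constraints. We
denote its bounds by $q_d^k$.

\emph{Sums of nonnegative circuit polynomials (SONC)} \cite{Rez89,IdW16} form a second
family of certificates, based on the arithmetic-geometric mean inequality. The sum of
the SOS and SONC cones was studied in \cite{DKS25}. Dressler and Wang \cite{DW26}
inserted it into the bounded degree framework and obtained the \emph{B-SOS+SONC
hierarchy}, with bounds $p_d^k\ge q_d^k$. In their experiments, which have at most three
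variables, the SONC summand often saves several levels of B-SOS. Lasserre's hierarchy,
however, solves almost all of these instances at a low order.

One is led to ask how many SOS levels the SONC summand can be worth. More precisely, fix
$k$ and normalize $0\le f\le1$ on $K$. Is there an order $r$, independent of $n$, at
which $\rho_r$ is within a constant of $p_1^k$? If so, circuit polynomials would offer
only a polynomial saving for approximation at this accuracy. We show that the answer is
negative, and that the required order can be a power of $n$.

\smallskip
The closest earlier work is that of Kurpisz and de Wolff \cite{KdW19}. They proved that
the SOS and SONC proof systems are incomparable in general, whereas on the Boolean
hypercube the Schm\"udgen-type SONC and Sherali--Adams systems are equivalent. Their
separation concerns the degree of \emph{exact} certificates. A failure of exactness need
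not entail a large error. For instance, a nonnegative form that is not SOS has no exact
Lasserre certificate on a ball around the origin, by the argument of
\cite[Proposition~6.1]{Sch00}. Yet in fixed dimension the error is $O(r^{-2})$
\cite{Slo22}, and the optimal rate $O(r^{-4})$ was recently announced in \cite{TB26}.

In growing dimension, polynomial gaps between SOS bounds and the true optimum are known
for random forms on the sphere \cite{HKP17,BGG17}. These results do not provide another
tractable relaxation that closes the gap. For maximum constraint satisfaction problems,
there is even a theorem in the opposite direction: semidefinite relaxations of polynomial
size are no more powerful than SOS relaxations of constant order \cite{LRS15}.

\medskip
We prove three main results.
First, for every small $\eps>0$ we construct sextic forms $f$ and convex bodies
$K=\{G\le1\}$, with $G$ an SOS-convex sextic, such that $0\le f\le 1$ on $K$ and
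\[
p_1^3=f_K^\star=0,\qquad\text{but}\qquad
\rho_r,\ q_d^k\ \le\ -n^{\delta}\quad\text{for all } r,d,k\le n^{1/6-\eps}
\]
(Theorem~\ref{thm:main}). The exponent $\delta>0$ depends only on $\eps$. It is small,
and we make no attempt to optimize it. On these instances a second order cone program of
polynomial size is exact, while both SOS hierarchies need size exponential in
$n^{1/6-\eps}$ to reach bounded error.

Second, we treat the Euclidean ball. There, SONC sextics produce a gap of
$n^{\Omega(1)}$ at every fixed order of Lasserre's hierarchy (Theorem~\ref{thm:ball}).
For quartics, in contrast, the SONC summand gains at most a factor $19/3$
(Theorem~\ref{thm:quartic}).

Third, we consider the sum of $N$ copies, in disjoint variables, of a fixed nonnegative
form of degree $2h$ that is not SOS. On the matching mixed-norm ball, Lasserre's
hierarchy makes asymptotically no progress up to order $N^{1/(2h)-\eps}$, and it is
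asymptotically exact at order $N^{1/(2h)+\eps}$ (Theorem~\ref{thm:threshold}).

\medskip
Section~\ref{sec:prelim} fixes notation and describes the relaxations.
Section~\ref{sec:extension} provides our main tool, which turns a functional that is
positive on squares of one degree into a functional that is positive on squares of all
degrees. We combine it with tensor powers in Section~\ref{sec:ball} and with direct sums
in Section~\ref{sec:sums}. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $|x|$ for the Euclidean norm, $B^n$ for the Euclidean unit ball, and $\R[x]_s$
for the polynomials of degree at most $s$. The homogeneous component of degree $i$ of a
polynomial $p$ is $p_i$.

\subsection{Nonnegativity certificates}
Let $\Sigma_{n,2k}$ be the cone of sums of squares in $\R[x]_{2k}$. A \emph{circuit
polynomial} has the form $\sum_{\alpha\in S}c_\alpha x^\alpha+bx^\beta$, where
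$S\subseteq2\N^n$ is affinely independent, all $c_\alpha>0$, and
$\beta=\sum_{\alpha\in S}\lambda_\alpha\alpha$ is a convex combination with positive
weights. For $\beta\notin2\N^n$, it is nonnegative if and only if $|b|$ is at most the
\emph{circuit number} $\prod_\alpha(c_\alpha/\lambda_\alpha)^{\lambda_\alpha}$, see
\cite{IdW16}. The SONC cone $C_{n,2k}$ is generated by the nonnegative circuit
polynomials and the monomial squares in $\R[x]_{2k}$.

\subsection{The three relaxations}
All our feasible sets are unit balls of mixed norms. Let $n=Nm$, split $x$ into blocks
$x^{(1)},\dots,x^{(N)}\in\R^m$, and for an integer $h\ge1$ set
\begin{equation}\label{eq:K}
G=\sum_{j=1}^N|x^{(j)}|^{2h},\qquad K=\{x\in\R^n:G(x)\le1\}.
\end{equation}
The form $G$ is SOS-convex, and $h=1$ gives $K=B^n$. We describe $K$ by $g_0=1-G$ and the
redundant constraints $g_i=(1+x_i)/2$, $1\le i\le n$. These polynomials take values in
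$[0,1]$ on $K$ and generate $\R[x]$, as \cite[Assumption~A]{DW26} requires. For $d\ge1$,
let $\cH_d$ be the cone generated by all products of at most $d$ factors $g_i$ or
$1-g_i$. For $r\ge h$, let
\[
\cQ_r=\Sigma_{n,2r}+(1-G)\,\Sigma_{n,2r-2h}.
\]
The B-SOS, B-SOS+SONC and Lasserre bounds are
\begin{align*}
q_d^k&=\sup\{z: f-z\in\cH_d+\Sigma_{n,2k}\},\\
p_d^k&=\sup\{z: f-z\in\cH_d+\Sigma_{n,2k}+C_{n,2k}\},\\
\rho_r&=\sup\{z: f-z\in\cQ_r\}.
\end{align*}
All three are at most $f_K^\star$. By the next lemma, it is enough to prove negative
results for $\rho_r$.

\begin{lemma}\label{lem:compare}
We have $\cQ_r\cQ_s\subseteq\cQ_{r+s}$ and $\cH_d\subseteq\cQ_{dh}$. In particular,
$q_d^k\le\rho_r$ for $r\ge\max\{k,dh\}$.
\end{lemma}

\begin{proof}
The first inclusion follows by expanding a product, since $(1-G)^2$ is a square. For the
second, note that $g_0,1-g_0\in\cQ_h$ and
\[
2h(1\pm x_i)=(x_i^{2h}\pm2hx_i+2h-1)+(G-x_i^{2h})+(1-G).
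\]
The first bracket on the right is a nonnegative univariate polynomial, and the second is
a sum of monomial squares. So all $g_i$ and $1-g_i$ lie in $\cQ_h$.
\end{proof}

\subsection{Dual functionals}
A \emph{pseudo-expectation of order $r$} is a linear functional $L$ on $\R[x]_{2r}$ with
$L(1)=1$ and $L\ge0$ on $\cQ_r$. It satisfies $\rho_r\le L(f)$. For $K=B^n$ and
$\deg f\le2r$ there is no duality gap, that is, $\rho_r=\inf_LL(f)$, see \cite{JH16}.

We also need a homogeneous version. Let $\Lambda$ be a linear functional on the forms of
degree $2h$ in $m$ variables that is nonnegative on squares. If $x^\beta$ has degree $h$,
then $|x|^{2h}-x^{2\beta}$ is SOS. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:monomial}
|\Lambda(x^\alpha)|\le\Lambda(|x|^{2h})\quad\text{for every monomial $x^\alpha$ of degree } 2h.
\end{equation}
Hence the functionals of this kind with $\Lambda(|x|^{2h})=1$ form a compact base
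$\cD_{m,2h}$ of the dual SOS cone. The SOS cone is closed, so every form $f$ of degree
$2h$ satisfies
\begin{equation}\label{eq:sos}
\sos(f):=\max\{z:f-z|x|^{2h}\text{ is SOS}\}=\min_{\Lambda\in\cD_{m,2h}}\Lambda(f).
\end{equation}

\section{Extending functionals to all degrees}\label{sec:extension}

In this section, we show that every $\Lambda\in\cD_{m,2h}$ is, up to a small error and a
scaling factor, the degree $2h$ part of a functional that is positive on all squares.
Positive functionals that do not come from measures go back to \cite{BCJ79,Sch79}. We
need a quantitative construction, with polynomial dependence on both the dimension and
the degree.

\subsection{A weight on the real line}
Fix $\theta\in(0,1)$, and let $\nu$ be the probability measure on $\R$ with density
proportional to $e^{-|\tau|^\theta}$. Both parts of the following lemma are classical.
Part (i) is the estimate behind Krein's criterion for indeterminacy \cite{Akh65}, and
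(ii) is an infinite-finite range inequality \cite{MS84}. We include short proofs. See
\cite{SW24} for another use of such weights in polynomial optimization.

\begin{lemma}\label{lem:weight}
There is $C_0=C_0(\theta)$ such that every nonzero $p=\sum_ia_i\tau^i\in\R[\tau]$
satisfies
\begin{enumerate}
\item[(i)] $a_i^2\le C_0\int p^2\,d\nu$ for all $i$;
\item[(ii)] $\int\tau^2p^2\,d\nu\le C_0(1+\deg p)^{2/\theta}\int p^2\,d\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\int p^2e^{-|\tau|^\theta}d\tau=1$.

(i) Let $z$ be a nonreal point of the unit circle. Let $\omega_z$ be the probability
measure on $\R$ with density $|\operatorname{Im}z|/(\pi|\tau-z|^2)$, which is at most
$1/(\pi|\operatorname{Im}z|)$. The Poisson formula, applied to the linear factors of $p$,
gives
\[
\log|p(z)|^2\le\int\log p^2\,d\omega_z
=\int\log\bigl(p^2e^{-|\tau|^\theta}\bigr)\,d\omega_z+\int|\tau|^\theta\,d\omega_z.
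\]
The last integral is bounded uniformly in $z$, because $\theta<1$. By Jensen's
inequality, $|p(z)|\le C|\operatorname{Im}z|^{-1/2}$. This bound is integrable over the
circle, so Cauchy's formula bounds all $a_i$.

(ii) Let $D=1+\deg p$ and $R=D^{1/\theta}$. Then $\int_{-1}^1p(R\tau)^2d\tau\le e^D/R$.
The Legendre polynomials satisfy $|P_j(\tau)|\le(2|\tau|)^j$ for $|\tau|\ge1$. Expanding
in them and using Cauchy--Schwarz, we obtain
\[
p(R\tau)^2\le D^2(2\tau)^{2D-2}e^D/R\qquad(|\tau|\ge1).
\]
Choose $B=B(\theta)\ge1$ with $16e\tau^2e^{-|\tau|^\theta}\le\tau^{-2}$ for
$|\tau|\ge B$. Since $D^2\le4^D$,
\[
\int_{|y|>BR}y^2p(y)^2e^{-|y|^\theta}dy
\le R^2\int_{|\tau|>B}\bigl(16e\tau^2e^{-|\tau|^\theta}\bigr)^Dd\tau\le2R^2.
\]
The range $|y|\le BR$ contributes at most $B^2R^2$.
\end{proof}

\subsection{The extension}
The idea is to add $\Lambda$ to a measure with two scales. The small scale controls the
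components of a polynomial of degree below $h$, and the large scale controls those of
degree between $h+1$ and $2h$.

\begin{proposition}\label{prop:extension}
Let $h\ge1$ and $\theta,\eps\in(0,1)$. There are $c,C>0$, depending only on
$h,\theta,\eps$, with the following property. For every $m$ and every
$\Lambda\in\cD_{m,2h}$, there are a number $\eta\ge c\,m^{-4h^2}$ and a probability
measure $\mu$ with support $\R^m$ and finite moments such that the functional
\[
\ell(p)=\int p\,d\mu+\eta\,\Lambda(p_{2h})
\]
satisfies, for all nonzero $p\in\R[x]$,
\begin{enumerate}
\item[(a)] $\int|x|^{2h}d\mu\le\eps\eta$;
\item[(b)] $\ell(p^2)\ge\frac12\int p^2d\mu$;
\item[(c)] $\int|x|^{2j}p^2d\mu\le C_0^j\,(j+\deg p)^{2j/\theta}\int p^2d\mu$ for all $j\ge1$;
\item[(d)] $\ell(|x|^{2h}p^2)\le C(1+\deg p)^{2h/\theta}\,\ell(p^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\|\cdot\|$ be the $L^2$-norm for the uniform probability measure on the unit sphere.
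Let $q=\sum q_\alpha x^\alpha$ be a form of degree $i\le2h$, and let $X$ be a standard
Gaussian vector. The $q_\alpha$ are also the top coefficients in the Hermite expansion of
$q$, so
\[
\sum_\alpha q_\alpha^2\le\mathbb E\,q(X)^2=\mathbb E|X|^{2i}\,\|q\|^2\le(m+4h)^i\|q\|^2.
\]
There are at most $m^i$ coefficients, whence $\sum|q_\alpha|\le(m+4h)^i\|q\|$. With
$A=(m+4h)^{2h}$, inequality \eqref{eq:monomial} and $\Lambda(p_h^2)\ge0$ give
\begin{equation}\label{eq:cross}
\Lambda\bigl((p^2)_{2h}\bigr)\ge-2A\,S(p),\qquad
S(p):=\sum_{i=0}^{h-1}\|p_i\|\,\|p_{2h-i}\|.
\end{equation}

For $\lambda\in(0,1]$, let $\mu_\lambda$ be the law of $\lambda\tau y$, where $\tau$ has
law $\nu$ and $y$ is an independent uniform point on the sphere. Applying
Lemma~\ref{lem:weight}(i) on each line through the origin yields
\begin{equation}\label{eq:coeff}
\int p^2d\mu_\lambda\ge c_1\sum_{i=0}^{2h}\lambda^{2i}\|p_i\|^2,\qquad
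c_1=\frac1{(2h+1)C_0}.
\end{equation}
Let $M=\int\tau^{2h}d\nu$ and define
\[
\lambda=\min\Bigl\{1,\frac{c_1\eps}{8MA}\Bigr\},\qquad
\mu=\frac{\mu_\lambda+\lambda^{2h}\mu_1}{1+\lambda^{2h}},\qquad
\eta=\frac{2M\lambda^{2h}}{\eps}.
\]
Then (a) holds, and $c\,m^{-4h^2}\le\eta\le2M/\eps$. By \eqref{eq:coeff},
\[
\int p^2d\mu\ge\frac{c_1}2\sum_{i=0}^{h-1}
\bigl(\lambda^{2i}\|p_i\|^2+\lambda^{2h}\|p_{2h-i}\|^2\bigr)
\ge c_1\lambda^{2h-1}S(p)\ge4\eta A\,S(p).
\]
Together with \eqref{eq:cross}, this proves (b). Part (c) follows by applying
Lemma~\ref{lem:weight}(ii) $j$ times on each line. Finally,
$\ell(|x|^{2h}p^2)=\int|x|^{2h}p^2d\mu+\eta\,p(0)^2$, and
$p(0)^2\le c_1^{-1}\int p^2d\mu$ by \eqref{eq:coeff}. So (d) follows from (b) and (c).
\end{proof}

Note that $\ell(1)=1$. Moreover, by (a), every form $f$ of degree $2h$ with
$f\le|x|^{2h}$ satisfies
\begin{equation}\label{eq:value}
\ell(f)\le\eta\,(\Lambda(f)+\eps).
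\end{equation}

\section{The Euclidean ball}\label{sec:ball}

Throughout this section, $K=B^n$ and $G=|x|^2$. We construct a family of SONC sextics
whose inner terms form tensor powers. A tiny error of Lasserre's hierarchy on the first
member then grows into a polynomial error. Amplifying gaps by tensor powers is a standard
device, see e.g.\ \cite{BBH12}. The point here is that the SONC certificate survives the
amplification without any loss.

\subsection{A family of SONC sextics}
Our building block is
\[
\Psi(u,v,w,u',v',w')=(uvw)^2+(uv'w')^2+(u'vw')^2+(u'v'w)^2-4uvwu'v'w'.
\]
This is a nonnegative circuit polynomial with circuit number $4$, and it is not SOS, by
the usual Newton polytope argument \cite{CL77,Rez89}. Indeed, half its Newton polytope
has $0/1$ vertices and thus no other lattice points. Any two of the monomials $uvw$,
$uv'w'$, $u'vw'$, $u'v'w$ share a variable, so no product of two of them is the inner
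monomial.

For $t\ge1$, let $\Omega=\{0,1,-1\}^t$, with coordinatewise multiplication. Given
$\alpha,\beta,\gamma\in\Omega$, define $s=s(\alpha,\beta,\gamma)\in\{1,-1\}^t$ by
\[
s_j=-1\quad\text{if and only if}\quad\alpha_j\beta_j\gamma_j=1.
\]
Let $x=(u,v,w,u',v',w')$ now consist of six vectors in $\R^\Omega$, so that there are
$6\cdot3^t$ variables. Summing over all $(\alpha,\beta,\gamma)\in\Omega^3$, we set
\[
f_t=\sum\Psi(u_\alpha,v_\beta,w_\gamma,u'_{s\alpha},v'_{s\beta},w'_{s\gamma}),\qquad
F_t=\sum u_\alpha v_\beta w_\gamma u'_{s\alpha}v'_{s\beta}w'_{s\gamma}.
\]

\begin{lemma}\label{lem:family}
The maps sending $(\alpha,\beta,\gamma)$ to $(\alpha,s\beta,s\gamma)$,
$(s\alpha,\beta,s\gamma)$ and $(s\alpha,s\beta,\gamma)$ are bijections of $\Omega^3$. The
form $f_t$ is SONC and equals $E_t-4F_t$, where
\[
E_t=|u|^2|v|^2|w|^2+|u|^2|v'|^2|w'|^2+|u'|^2|v|^2|w'|^2+|u'|^2|v'|^2|w|^2.
\]
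Moreover, $0\le f_t\le|x|^6$.
\end{lemma}

\begin{proof}
Each map preserves the product $\alpha\beta\gamma$, which determines $s$. Hence each map
is an involution. Consequently, the four outer terms of $\Psi$ sum to the four terms of
$E_t$. The arithmetic-geometric mean inequality gives $4|F_t|\le E_t$, and $|x|^6-6E_t$
is a sum of monomial squares.
\end{proof}

The same estimate shows that $\Psi(\xi)\le|\xi|^6$ for $\xi\in\R^6$.

\subsection{A polynomial gap at every order}

\begin{theorem}\label{thm:ball}
For every $\kappa>6$ there is $c>0$ such that the following holds for all $t\ge1$ and
$r\ge3$. For $n=6\cdot3^t$ and the objective $f_t$ on $B^n$,
\[
p_1^3=f_K^\star=0\qquad\text{and}\qquad
\rho_r\le\frac{1-(n/6)^{c/r^{\kappa}}}{54}.
\]
\end{theorem}

\begin{proof}
The first claim holds because $f_t\in C_{n,6}$ and $f_t(0)=0$.

Let $\theta=6/\kappa$. Since $\Psi$ is not SOS, there are $\Lambda\in\cD_{6,6}$ and
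$\eps\in(0,1)$ with $\Lambda(\Psi)+\eps<0$. Proposition~\ref{prop:extension} provides
$\mu$ and $\ell$ in six variables $\xi_1,\dots,\xi_6$, and $b:=-\ell(\Psi)$ is positive by
\eqref{eq:value}. These objects do not depend on $r$ or $t$.

\smallskip
\emph{Step 1: three almost unit vectors.} Let
\[
\varphi(y)=1-\tfrac12y-\tfrac18y^2-\tfrac1{16}y^3-y^4.
\]
Then $1-y-\varphi(y)^2=y^4\psi(y)$, where $\deg\psi=4$ and $\psi(0)=123/64>1$. Thus there
is $C_1$ with $\psi(y)\ge1-C_1y^4$ for all $y\ge0$. Let $\zeta=c_2r^{-1/\theta}$, with a
small constant $c_2\in(0,1]$, and define
\[
U=(U_0,U_1,U_{-1})=\bigl(\varphi(\zeta^2\xi_1^2+\zeta^2\xi_4^2),\ \zeta\xi_1,\ \zeta\xi_4\bigr).
\]
Define $V$ and $W$ in the same way from $(\xi_2,\xi_5)$ and $(\xi_3,\xi_6)$. We claim that
\begin{equation}\label{eq:unit}
0\le\ell(|U|^2q^2)\le\ell(q^2)\qquad\text{for all }q\in\R[\xi]_{8r},
\end{equation}
and likewise for $V$ and $W$. The left inequality follows from
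Proposition~\ref{prop:extension}(b). For the right one, put $y=\zeta^2(\xi_1^2+\xi_4^2)$
and $\tilde q=y^2q$. The polynomial $(1-|U|^2)q^2=\psi(y)\tilde q^2$ has no terms of
degree six. Hence, by Proposition~\ref{prop:extension}(c) with $j=4$,
\[
\ell\bigl((1-|U|^2)q^2\bigr)=\int\psi(y)\tilde q^2d\mu
\ge\bigl(1-C_1C_0^4\,\zeta^8(8r+8)^{8/\theta}\bigr)\int\tilde q^2d\mu.
\]
This is nonnegative if $c_2$ is small enough, independently of $r$.

\smallskip
\emph{Step 2: the case $t=1$.} Consider $\Phi=F_1(U,V,W,U,V,W)$. A triple with
$\alpha\beta\gamma\ne1$ contributes $U_\alpha^2V_\beta^2W_\gamma^2$. Each of the four
triples with $\alpha\beta\gamma=1$ contributes $\zeta^6\xi_1\cdots\xi_6$. Therefore
\[
\Phi=|U|^2|V|^2|W|^2-\zeta^6\Psi(\xi).
\]
The polynomial $|U|^2|V|^2|W|^2-1\in\R[\zeta,\xi]$ is divisible by $\zeta^8$. After
decreasing $c_2$, we obtain
\begin{equation}\label{eq:gain}
\ell(\Phi)\ge1+\tfrac12b\zeta^6\ge3^{c/r^\kappa}
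\end{equation}
for some $c=c(\kappa)>0$.

\smallskip
\emph{Step 3: tensor powers.} Take $t$ copies $\xi^{(1)},\dots,\xi^{(t)}$ of $\xi$. For
$p\in\R[x]$, let $\hat p$ be obtained by substituting
\[
u_\alpha=u'_\alpha=\frac1{\sqrt6}\prod_{j=1}^tU_{\alpha_j}(\xi^{(j)}),
\]
and similarly for $v,v'$ and $w,w'$. Set $L(p)=\ell^{\otimes t}(\hat p)$.

If $\deg p\le r$, then $\hat p\in(\R[\xi]_{8r})^{\otimes t}$. Let $A$ and $A_U$ be the
matrices of the quadratic forms $\ell(q^2)$ and $\ell(|U|^2q^2)$ on $\R[\xi]_{8r}$. By
\eqref{eq:unit}, $0\preceq A_U\preceq A$, and so
$0\preceq A_U^{\otimes t}\preceq A^{\otimes t}$. The substitution turns $|u|^2$ into
$\frac16\prod_j|U(\xi^{(j)})|^2$, whence
\begin{equation}\label{eq:sixth}
0\le L(|u|^2p^2)\le\tfrac16L(p^2)\qquad(\deg p\le r).
\end{equation}
The same holds for the other five vectors. Summing these inequalities shows that $L$ is a
pseudo-expectation of order $r$.

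Three applications of \eqref{eq:sixth} to each term of $E_t$ give $L(E_t)\le4/216$. Since
$s$ is defined coordinatewise, $\hat F_t=\frac1{216}\prod_j\Phi(\xi^{(j)})$. By
\eqref{eq:gain},
\begin{equation}\label{eq:LF}
L(F_t)\ge\tfrac1{216}(n/6)^{c/r^\kappa}.
\end{equation}
The theorem follows from $\rho_r\le L(E_t)-4L(F_t)$.
\end{proof}

\begin{remark}
The result has a multiplicative version. The form $F_t$ is multilinear with coefficients
in $\{0,1\}$, and its maximum on $B^n$ is at least $1/216$. The identity
\[
1-24F_t=(1-G)(1+G+G^2)+(|x|^6-6E_t)+6f_t
\]
shows that B-SOS+SONC with $d=k=3$ bounds this maximum within a factor $8$. By
\eqref{eq:LF}, every fixed order of Lasserre's hierarchy overestimates it by a factor
$n^{\Omega(1)}$. For forms with nonnegative coefficients on the sphere,
\cite[Theorems~1.6 and~1.7]{BGG17} give polynomial gaps by a random construction. Those
gaps hold for the lowest SOS level and for higher levels of a weaker spectral relaxation.
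\end{remark}

Theorem~\ref{thm:ball} shows that bounded error on $f_t$ requires order at least
$(\log n)^{1/6-o(1)}$. Logarithmic order is sufficient, which is why we change the
feasible set in Section~\ref{sec:sums}.

\begin{proposition}\label{prop:log}
For the objective $f_t$ on $B^n$ and $r\ge6$, we have $\rho_r\ge-4n^{4/(r-2)}$.
\end{proposition}

\begin{proof}
Let $L$ be a pseudo-expectation of order $r$, and let $j$ be the power of two with
$4j+2\le r<8j+2$. Write $F_t=u^\top Mu'$, where $M$ has quartic entries in $v,w,v',w'$,
and let $S=MM^\top$. Every power $S^i$ is of the form $TT^\top$ for a polynomial matrix
$T$. We use the Cauchy--Schwarz inequality for $L$, Lagrange's identity, and the fact
that $1-|u|^2$ and $1-|u'|^2$ lie in $\cQ_1$. For $1\le i\le j/2$, these give
\begin{gather*}
L(F_t)^2\le L(u^\top Su),\qquad L(u^\top S^iu)^2\le L(u^\top S^{2i}u),\\
L(u^\top S^ju)\le L(\tr S^j),
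\end{gather*}
where all polynomials involved have degree at most $8j+4\le2r$. Hence
$L(F_t)^{2j}\le L(\tr S^j)$.

Consider the bipartite multigraph on two copies of $\Omega$ in which the edge
$(\alpha,\beta,\gamma)$ joins $\alpha$ to $s\alpha$. Then $\tr S^j$ is a sum of monomials,
one for each closed walk of length $2j$ that starts in the first copy. Factor the weight
of a forward step as $(v_\beta w_\gamma)(v'_{s\beta}w'_{s\gamma})$ and that of a backward
step as $(v_\beta w'_{s\gamma})(v'_{s\beta}w_\gamma)$. This factors the monomial of a walk
as $m_1m_2$.

By Lemma~\ref{lem:family}, the vertex at which a step begins and the indices in either
factor determine the edge. So, for a fixed starting vertex, the sequence of indices in
$m_1$ determines the walk, and so does that in $m_2$. Summing over these walks, we see
that $|x|^{8j}-\sum m_1^2$ and $|x|^{8j}-\sum m_2^2$ are sums of monomial squares. Thus
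$\sum L(m_1m_2)\le\frac12\sum L(m_1^2+m_2^2)\le1$. It follows that $L(\tr S^j)\le3^t\le n$
and $L(f_t)\ge-4L(F_t)\ge-4n^{1/(2j)}$. Since $2j>(r-2)/4$, the claim follows by duality.
\end{proof}

\subsection{Quartics}
We now show that the degree in Theorem~\ref{thm:ball} cannot be lowered. The first step
is that, up to scaling, only the support of the Choi--Lam quartic \cite{CL77} matters.

\begin{lemma}\label{lem:quartic}
A nonnegative circuit form of degree four is SOS or has the form
\begin{equation}\label{eq:CL}
a_{ij}x_i^2x_j^2+a_{jl}x_j^2x_l^2+a_{il}x_i^2x_l^2+a\,x_o^4+b\,x_ix_jx_lx_o,
\end{equation}
with distinct indices $i,j,l,o$ and $|b|\le4(a_{ij}a_{jl}a_{il}a)^{1/4}$.
\end{lemma}

\begin{proof}
The outer monomials only involve variables of the inner monomial. If there are at most
three of these, then the form is SOS by Hilbert's theorem on ternary quartics.

Otherwise, the inner monomial is a product of four distinct variables. Regard the outer
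monomials as edges of a graph on these variables, with fourth powers as loops. Their
exponents are linearly independent, so no component has more edges than vertices and
there is no $4$-cycle. At each vertex the barycentric weights sum to $1/2$, with loops
counted twice. Hence an edge at a vertex of degree one is a whole component. Every other
component has minimum degree two, and so it is a loop or a triangle. A triangle gives
\eqref{eq:CL}.

If there is no triangle, then the vertices split into two pairs, each carrying one edge
or two loops. Subtracting a binomial square replaces two loops $ax_i^4+a'x_j^4$ by
$2\sqrt{aa'}\,x_i^2x_j^2$ and preserves the circuit number. What remains is a positive
semidefinite quadratic form in two monomials.
\end{proof}

\begin{theorem}\label{thm:quartic}
Let $K=B^n$, $\deg f\le4$, and $f_{\max}=\max_Kf$. For every $d\ge1$ and $r=\max\{2,d\}$,
\[
f_{\max}-\rho_r\le\tfrac{19}3\,\bigl(f_{\max}-p_d^2\bigr).
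\]
\end{theorem}

\begin{proof}
Let $z$ be feasible for $p_d^2$ and put $\Delta=f_{\max}-z$. We homogenize the circuit
polynomials with a variable $x_0$, which is then set to $1$. By
Lemmas~\ref{lem:compare} and~\ref{lem:quartic}, $f-z-g\in\cQ_r$ for some sum $g$ of
polynomials \eqref{eq:CL} with indices in $\{0,\dots,n\}$. In particular, $g\le\Delta$
on $B^n$.

Averaging $g$ over all sign changes of $x_1,\dots,x_n$ removes the inner terms. It leaves
$R(x_0^2,\dots,x_n^2)$, where $R$ is a quadratic form with nonnegative coefficients. By
monotonicity in the first argument,
\begin{equation}\label{eq:R}
R(\pi)\le\Delta\qquad\text{for every probability vector }\pi\in\R^{n+1}.
\end{equation}

Let $L$ be a pseudo-expectation of order $r$. Set $A_{ij}=L(x_i^2x_j^2)\ge0$ and
$s_o=\sum_iA_{io}$. Then $\sum_os_o=L((1+|x|^2)^2)\le4$. Choose probability vectors
$\pi^o$ with $A_{io}=s_o\pi^o_i$, and let $B_{ij}=\sum_os_o\pi_i^o\pi_j^o$. Thus
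$A_{io}A_{jo}\le s_oB_{ij}$.

Fix a summand \eqref{eq:CL} and put $Y=|L(x_ix_jx_lx_o)|$. Below, $e$ runs over the three
pairs $ij,jl,il$. Cauchy--Schwarz gives $Y^2\le A_{ij}A_{lo}$ and two analogous
inequalities. Multiplying them and squaring,
\[
Y^{12}\le(A_{io}A_{jo}A_{lo})^2\prod_eA_e^2
\le s_o^3\prod_eA_e^2B_e\le s_o^3\prod_e\bigl(A_e+\tfrac13B_e\bigr)^3.
\]
The bound on $|b|$ and the arithmetic-geometric mean inequality now yield
\[
|b|\,Y\le a\,s_o+\sum_ea_e\bigl(A_e+\tfrac13B_e\bigr).
\]
So the value of $L$ on the summand is at least $-as_o-\frac13\sum_ea_eB_e$. Let
$\mathbf e_o$ be the $o$-th unit vector. Adding over all summands and using \eqref{eq:R},
\[
L(g)\ge-\sum_os_o\Bigl(R(\mathbf e_o)+\tfrac13R(\pi^o)\Bigr)\ge-\tfrac{16}3\Delta.
\]
By duality, $\rho_r\ge z-\frac{16}3\Delta$, that is,
$f_{\max}-\rho_r\le\frac{19}3\Delta$. It remains to let $z$ tend to $p_d^2$.
\end{proof}

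\section{Direct sums and polynomially many levels}\label{sec:sums}

For a form $f$ of degree $2h$ in $m$ variables, let
\[
f^{\oplus N}=f(x^{(1)})+\dots+f(x^{(N)}).
\]
In this section, we minimize $f^{\oplus N}$ over the set \eqref{eq:K} with the same $h$.

\subsection{Lifting a gap to high orders}
We use an independent copy of the functional $\ell$ in each block. Since $\ell$ has heavy
tails, the difficulty is the constraint $G\le1$. It is resolved by the observation that a
polynomial of degree $r$ can distort only a few blocks. To make this precise, we use a
graded form of the Efron--Stein decomposition \cite{ES81}.

\begin{theorem}\label{thm:lift}
Let $h\ge1$, $\kappa>2h$ and $\eps\in(0,1)$. There is $C=C(h,\kappa,\eps)$ such that the
following holds. If $f\le|x|^{2h}$ is a form of degree $2h$ in $m$ variables, $r\ge h$,
and $N\ge C\,m^{4h^2}r^\kappa$, then the Lasserre bound for $f^{\oplus N}$ satisfies
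\[
\rho_r\le\frac{\sos(f)+\eps}{(1+\eps)^3}.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:extension} with $\theta=2h/\kappa$ to a functional $\Lambda$
attaining the minimum in \eqref{eq:sos}. By part (b), $\ell(pq)$ is an inner product on
the polynomials in $m$ variables. Let $V_0=\R$, and for $a\ge1$ let $V_a$ be the
orthogonal complement of $\R[x]_{a-1}$ in $\R[x]_a$. We write $p^{[a]}$ for the component
of $p$ in $V_a$.

The form $\Gamma(p,q)=\ell(|x|^{2h}pq)$ is positive semidefinite, and
$\Gamma(V_a,V_b)=0$ for $|a-b|>2h$. Therefore
\[
\Gamma(p,p)\le(1+\eps)\,\Gamma(p^{[0]},p^{[0]})
+(1+\eps^{-1})(4h+1)\sum_{a\ge1}\Gamma(p^{[a]},p^{[a]}).
\]
Part (a) gives $\Gamma(1,1)\le(1+\eps)\eta$. With part (d), we obtain
\begin{equation}\label{eq:diagonal}
\Gamma(p,p)\le\sum_{a\ge0}\bigl((1+\eps)^2\eta+C'a^\kappa\bigr)\,\ell\bigl((p^{[a]})^2\bigr)
\end{equation}
for some $C'=C'(h,\kappa,\eps)$.

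The polynomials in all $N$ blocks form the direct sum of the spaces
$V_{a_1}\otimes\dots\otimes V_{a_N}$, which is orthogonal with respect to
$\ell^{\otimes N}$. A polynomial $p$ of total degree at most $r$ has components only where
$\sum_ja_j\le r$, and there $\sum_ja_j^\kappa\le r^\kappa$. We tensor the inequality
\eqref{eq:diagonal} in block $j$ with the inner products of the other blocks, and sum over
$j$. This gives
\[
\ell^{\otimes N}(Gp^2)\le\bigl((1+\eps)^2N\eta+C'r^\kappa\bigr)\,\ell^{\otimes N}(p^2)
\qquad(\deg p\le r).
\]
Since $\eta\ge c\,m^{-4h^2}$, a suitable choice of $C$ ensures $C'r^\kappa\le\eps N\eta$.
The factor on the right is then at most $T=(1+\eps)^3N\eta$. Consequently,
\[
L(p)=\ell^{\otimes N}\bigl(p(T^{-1/(2h)}x)\bigr)
\]
is a pseudo-expectation of order $r$. Finally, $L(f^{\oplus N})=N\ell(f)/T$, and
\eqref{eq:value} completes the proof.
\end{proof}

\subsection{The separation}
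The number of blocks in Theorem~\ref{thm:lift} is polynomial in both $m$ and $r$. We may
therefore apply it to the growing family $f_t$.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/6)$ and $D=\lceil8/\eps\rceil$. There is $\delta>0$ such that the
following holds for all large $t$. Let $m=6\cdot3^t$, $N=m^{D-1}$, $n=m^D$, and
\[
f=f_t^{\oplus N},\qquad K=\Bigl\{x\in\R^n:\sum_{j=1}^N|x^{(j)}|^6\le1\Bigr\}.
\]
\begin{enumerate}
\item[(i)] The form $f$ is a sum of at most $n^{1+\eps}$ copies of $\Psi$, it satisfies
$0\le f\le1$ on $K$, and $p_1^3=f_K^\star=0$.
\item[(ii)] We have $\rho_r\le-n^\delta$ and $q_d^k\le-n^\delta$ for all
$r,d,k\le n^{1/6-\eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The number of copies is $27^tN\le m^2n\le n^{1+\eps}$. The rest of (i) follows from
Lemma~\ref{lem:family} and $f(0)=0$.

For (ii), we first bound $\sos(f_t)$. If $f_t-z|x|^6$ is SOS and $z\le0$, then
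$f_t-z=(f_t-z|x|^6)-z(1-|x|^6)$ is a Lasserre certificate of order three on $B^m$. By
Theorem~\ref{thm:ball} with $r=3$, there is an absolute constant $\delta_0>0$ with
\[
\sos(f_t)\le\tfrac1{54}\bigl(1-(m/6)^{\delta_0}\bigr).
\]

Now let $r=\lfloor3n^{1/6-\eps}\rfloor$ and $\kappa=6+6\eps$. Then
$r^\kappa\le3^\kappa n^{1-5\eps}$ and $m^{37}\le n^{37\eps/8}$, so that
\[
m^{36}r^\kappa/N=m^{37}r^\kappa/n\le3^\kappa n^{-3\eps/8}\longrightarrow0.
\]
For large $t$, Theorem~\ref{thm:lift} applies with $h=3$ and error parameter $1/2$. It
gives
\[
\rho_r\le\tfrac8{27}\bigl(\sos(f_t)+\tfrac12\bigr)\le-m^{\delta_0/2}=-n^{\delta},
\qquad\delta=\frac{\delta_0}{2D}.
\]
Monotonicity in $r$ and Lemma~\ref{lem:compare} yield (ii).
\end{proof}

\begin{remark}
Neither the semidefinite block nor the relative entropy cone is needed in (i). A
polynomial supported on the monomials of $\Psi$, with outer coefficients
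$a_1,\dots,a_4\ge0$ and inner coefficient $b$, is nonnegative if and only if
\[
b^2\le16yy',\qquad y^2\le a_1a_2,\qquad y'^2\le a_3a_4
\]
for some $y,y'\ge0$; see \cite{Ave19} for general circuits. There are $O(n^6)$ supports of
this shape. Hence one second order cone relaxation of size $O(n^6)$, chosen independently
of the objective, is exact on all instances of Theorems~\ref{thm:ball}
and~\ref{thm:main} in $n$ variables. In this sense, the optimality of constant order SOS
relaxations established in \cite{LRS15} does not carry over to sextics on the ball.
\end{remark}

\subsection{The threshold for a fixed form}
Finally, we show that the exponent $2h$ in Theorem~\ref{thm:lift} cannot be lowered. It
agrees with the rates $r^{-6}$ and $r^{-4}$ announced in \cite{TB26} for a single Motzkin
or Choi--Lam form on a cube. Our proof does not use those results.

\begin{theorem}\label{thm:threshold}
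Let $f$ be a fixed nonnegative form of degree $2h$ that is not SOS. Let $a>0$ and
$r=\lceil N^a\rceil$. Then the Lasserre bounds for $f^{\oplus N}$, whose minimum on $K$ is
zero, satisfy
\[
\lim_{N\to\infty}\rho_r=
\begin{cases}
\sos(f)<0,&\text{if }a<1/(2h),\\
0,&\text{if }a>1/(2h).
\end{cases}
\]
\end{theorem}

\begin{proof}
After scaling, $f\le|x|^{2h}$. For $z=\sos(f)<0$, we have
\[
f^{\oplus N}-z=(f-z|x|^{2h})^{\oplus N}-z(1-G)\in\cQ_h.
\]
So $\rho_r\ge\sos(f)$ for all $r\ge h$. If $a<1/(2h)$, then Theorem~\ref{thm:lift}, with
$2h<\kappa<1/a$ and arbitrarily small $\eps$, gives the first limit.

For the second limit, fix $\eps>0$ and let $g=f+\eps|x|^{2h}$. Reznick's theorem
\cite{Rez95} states that a positive definite form becomes SOS after multiplication by a
large power of $|x|^2$. Write $y=|x|^2$ for the squared norm of one block, and choose
$j\ge1$ and $B>0$ such that $y^jg$ and $g+By^h$ are SOS. For an odd integer $R$, define
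univariate polynomials of degree $O(R)$ by
\[
\chi_0(\sin^2\phi)=\Bigl(\frac{\sin R\phi}{R\sin\phi}\Bigr)^{2h},\qquad
\chi=1-(1-\chi_0)^j.
\]
Here $\chi_0$ is a Jackson kernel, with $\chi_0(0)=1$. On $[0,1]$, we have
$0\le\chi_0\le1$ and $y^h\chi_0(y)\le R^{-2h}$. Hence $\chi$, $(1-\chi)/y^j$ and
$jR^{-2h}-y^h\chi$ are polynomials that are nonnegative on $[0,1]$. By the
Markov--Luk\'acs theorem, each has the form $\sigma_0+y(1-y)\sigma_1$ with univariate sums
of squares of degree $O(R)$. Moreover,
\[
h(1-y)=(1-y)^2\sum_{i=0}^{h-2}(h-1-i)y^i+(G-y^h)+(1-G)\in\cQ_h.
\]
By Lemma~\ref{lem:compare}, in every block the polynomial
\[
g+BjR^{-2h}=\frac{1-\chi}{y^j}\cdot y^jg+\chi\cdot(g+By^h)+B\bigl(jR^{-2h}-y^h\chi\bigr)
\]
lies in $\cQ_{CR}$, with an integer $C$ that is independent of $N$ and $R$. We sum over
the blocks and add $\eps(1-G)$. Taking the largest odd $R$ with $CR\le r$, we obtain
$\rho_r\ge-\eps-O(Nr^{-2h})$. If $a>1/(2h)$, then the last term tends to zero. Since
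$\eps$ was arbitrary and $\rho_r\le0$, the claim follows.
\end{proof}

\begin{example}
Let $f=x_1^2x_2^2+x_2^2x_3^2+x_1^2x_3^2+x_4^4-4x_1x_2x_3x_4$ be the Choi--Lam form, and
let $h=2$ and $n=4N$. Then $p_1^2=0$ is exact for $f^{\oplus N}$. The error of Lasserre's
hierarchy tends to the positive constant $-\sos(f)$ at order $n^{1/4-\eps}$ and to zero at
order $n^{1/4+\eps}$. Thus, on this convex body, a constant additive advantage of the SONC
summand lasts for polynomially many levels already in degree four.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have shown that the SONC summand in the B-SOS+SONC hierarchy cannot be replaced by a
bounded number of additional SOS levels, even at the price of a polynomially large error.
In degree six it can be worth $n^{1/6-\eps}$ levels on an SOS-convex body. On the
Euclidean ball, its advantage over each fixed order of Lasserre's hierarchy is bounded in
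degree four and can be polynomial in degree six.

\smallskip
We close with three questions that our methods leave open.
First, can SONC polynomials of fixed degree be worth polynomially many levels on the
Euclidean ball itself? Proposition~\ref{prop:log} excludes this for the forms $f_t$, but
its proof uses the special shape of $\Psi$.

Second, what is the largest possible exponent in the gap for SONC sextics on the ball at
order three? Our argument shows only that it is positive.

Finally, Theorem~\ref{thm:threshold} shows that direct sums of a fixed sextic cannot go
beyond the exponent $1/6$. It would be interesting to know whether other convex problems
of fixed degree are solved by the first B-SOS+SONC relaxation and require $n^{1-o(1)}$
levels of Lasserre's hierarchy.

\end{document}
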